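# How much of a memory buffer can be read out? Exact capacity of recurrent networks with integer neurons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A recurrent network of integer neurons can buffer an endless stream of symbols by shifting its state, adding a random code vector, and clipping the result. With the standard readout of *vector symbolic architectures* (VSA), about 8% of the bits in such a network are known to be retrievable. We ask what fraction can be retrieved by *any* readout. For rings of arbitrary finite-state neurons and large alphabets, we prove a sharp threshold for the number of recoverable symbols. It is attained by a winner-take-all readout that runs the network backward.

For clipped neurons with many states, the optimal ratio of retrieved to stored information tends to $0.298\ldots$, a constant determined by Brownian motion in an interval. No other monotone integer activation function does better. In contrast, if just over $\log_2 D$ of the neurons halve their input, where $D$ is the alphabet size, the ratio approaches $1$. Clipping and contraction are therefore not equivalent ways of forgetting: with aligned time constants, their memory spans differ by an unbounded factor. With independent keys, the same ratios hold for fixed alphabets.

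# 1 Introduction

VSA models store a sequence by superposing random vectors that are indexed by position (Plate, 2003; Kanerva, 2009). To process an unending stream, such a memory has to forget. Frady, Kleyko and Sommer (2018) analyzed two ways of forgetting, contracting weights and saturating neurons. They found that the two perform almost identically once their time constants are matched. The saturating version needs only integers and a cyclic shift, and it is the basis of integer echo state networks (Kleyko et al., 2022). For this network, Frady et al. also compared the retrieved information with the number of bits needed to hold the state, and found a best ratio of about $0.08$. Both findings concern a readout that treats all other symbols as noise. Removing decoded symbols improves retrieval from linear superpositions (Hersche et al., 2021), but this subtraction fails in the presence of clipping (Kleyko et al., 2023).

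Here, we ask which of these findings describe the network and which describe the readout. How much of the past does a clipped buffer contain, and does the answer still depend only on the time constant? We show that the retrievable information is a definite fraction of the storage size, so that it grows without bound with the number of neuron states. The fraction is fixed by the way the network erases information, and we compute it exactly for both ways of forgetting.

# 2 Results

## 2.1 Buffering sequences with integer neurons

**Network model:**
We consider a ring of $N$ neurons with $n$ states each, with indices taken modulo $N$. The symbols $a(m)$ are independent and uniform in $\{1,\dots,D\}$. The codebook $\mathbf\Phi\in\{\pm1\}^{N\times D}$ has independent fair entries and is known to the readout. The update is

$$x_i(m)=F_i\big(x_{i-1}(m-1),\,\Phi_{i,a(m)}\big),\tag{1}$$

where the maps $F_i$ are arbitrary.

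Let $\mathbf x$ be the state at readout, and let $a_k$ be the symbol at lag $k$, with $a_1$ the newest. Following the activity of neuron $i$ backward around the ring defines *track* $i$. The *key* of symbol $d$ at lag $k$ is the vector $\mathbf c_k(d)$ with components $\Phi_{i-k+1,d}$. Track $i$ receives the signs $\xi_{i,k}=\mathbf c_k(a_k)_i$.

**Types of buffers under investigation:**
Let $f$ clip its argument to $n$ consecutive integers, for example to $\{-\kappa,\dots,\kappa\}$ with $n=2\kappa+1$.

*The clipped buffer* has $F_i(y,\xi)=f(y+\xi)$ for all $i$. This is the network of Frady et al. (2018, Section 2.4.2), with a cyclic shift as the permutation.

*The halving buffer* implements contracting weights on the same hardware. Let $N=gT$ and $\kappa=\lceil\sqrt T\ln T\rceil$. The $g$ neurons with $T\mid i$ use $F_i(y,\xi)=f(\lfloor y/2\rfloor+\xi)$, and all others use $f(y+\xi)$.

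**Measure of performance:**
A sequence of buffers has *span* $K^*$ if, for every fixed $\gamma>0$, the best achievable accuracy tends to $1$ at lags below $(1-\gamma)K^*$ and to chance at lag $(1+\gamma)K^*$. The *ratio of retrieved to stored information* is then $K^*\ln D/(N\ln n)$.

## 2.2 Analysis of optimal readout

### 2.2.1 The information per lag

In the *ideal process*, all signs are independent and fair, and the tracks are independent and stationary. Stationarity means that neuron $i$ has a law $\mu_i$ such that $F_i(y,\xi)\sim\mu_i$ when $y\sim\mu_{i-1}$. Such laws exist because the state space is finite. For this process, define

$$h(k)=\frac1N\sum_i H(x_i\mid\xi_{i,1},\dots,\xi_{i,k}),\qquad J(k)=h(k-1)-h(k).\tag{2}$$

Thus $J(k)$ is the information per neuron about lag $k$ once the newer inputs are known. For every choice of neurons, $J$ is non-increasing (Methods 4.1.1). In particular, $kJ(k)\le\ln n$.

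### 2.2.2 The backward readout

Let $u_{i,k}=E[\xi_{i,k}\mid x_i,\xi_{i,1},\dots,\xi_{i,k-1}]$, computed in the ideal process and set to zero for impossible arguments. For $k=1,2,\dots$, the *backward readout* evaluates $u_{i,k}$ on the signs decoded so far. It then outputs a symbol that maximizes

$$\Lambda_k(d)=\prod_i\big(1+u_{i,k}\,\mathbf c_k(d)_i\big).\tag{3}$$

This is the usual winner-take-all operation, applied to the vector $\operatorname{artanh}u_{i,k}$ in place of $\mathbf x$.

To compute $u_{i,k}$, one keeps the set $Y$ of earlier states of track $i$ that lead to $x_i$ under the decoded signs, starting with $Y=\{x_i\}$. Let $Y^\pm$ be the preimages of $Y$ under $F_{i-k+1}(\cdot,\pm1)$, and let $\mu=\mu_{i-k}$. Then

$$u_{i,k}=\frac{\mu(Y^+)-\mu(Y^-)}{\mu(Y^+)+\mu(Y^-)}.$$

For monotone neurons these sets are intervals. With tabulated $\mu_i$, each symbol therefore costs $O(ND)$ operations, as in the VSA readout. In the clipped buffer, $u_{i,k}=\pm1/|Y|$ if $Y$ touches only the upper or only the lower bound, and $u_{i,k}=0$ otherwise.

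### 2.2.3 The retrieval threshold

**Theorem 1.** *Start the network (1) from an independent state with law $\bigotimes_i\mu_i$ and feed it $M$ symbols. Let $1\le K\le M$, $0<\epsilon\le1$ and $\delta=4nM^2D^{-\epsilon^2/16}$.*

*(a) If $NJ(K)\ge(1+\epsilon)\ln D$, the backward readout recovers all of $a_1,\dots,a_K$ with probability at least $1-\delta$.*

*(b) If $NJ(K)\le(1-\epsilon)\ln D$, no readout recovers $a_K$ with probability above $\delta$, even if it is given $a_1,\dots,a_{K-1}$.*

The proof is in Methods 4.1. The theorem concerns the actual network, in which one codebook is reused at every step. When $\delta$ is small, retrieval ends where $NJ(k)$ falls below $\ln D$. Optimizing over the alphabet size gives the *capacity*, in nats per neuron:

$$C=\max_k\,kJ(k).\tag{4}$$

The total information in a neuron is the area under the curve $J$. The retrievable part is the largest rectangle under that curve.

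## 2.3 Capacity of integer memory buffers

### 2.3.1 Clipped neurons

Let $R^+$ and $-R^-$ be the maximum and minimum of a $k$-step simple random walk started at $0$.

**Theorem 2.** *For the clipped buffer,*

$$h(k)=E\left[\mathbf 1_{\{R^++R^-\le n-2\}}\Big(\ln n-\frac1n\sum_{\pm}(R^\pm+1)\ln(R^\pm+1)\Big)\right].\tag{5}$$

*With $K_0=n^2$ and $n\to\infty$,*

$$\frac{h(\lfloor tK_0\rfloor)}{\ln n}\to S(t)=\frac8{\pi^2}\sum_{j=1,3,5,\dots}\frac{e^{-\pi^2j^2t/2}}{j^2},\tag{6}$$

*and*

$$\frac C{\ln n}\to c_*=\frac8{\pi^2}\max_{v>0}\;v\sum_{j=1,3,5,\dots}e^{-j^2v}=0.298\ldots\tag{7}$$

The proof is in Methods 4.2.2. The function $S(t)$ is the probability that Brownian motion, started uniformly in $[0,1]$, stays in that interval until time $t$.

**Special cases:**

1) For $n=2$, the network holds only the newest code vector, and $C=\ln2$.

2) For $n=3$, equation (5) gives $h(k)=2^{1-k}(\ln3-\frac23\ln2)$ for $k\ge1$. The capacity is $0.918$ bits per neuron and is reached with two symbols.

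### 2.3.2 Other squashing functions

One might try to improve on (7) with a softer nonlinearity, such as a rounded $\tanh$. In an integer network of identical neurons, this cannot succeed (Methods 4.2.3).

**Corollary 1.** *Let $F_i(y,\xi)=\tilde f(y+\xi)$ for all $i$, where $\tilde f:\mathbb Z\to\mathbb Z$ is non-decreasing and takes $n$ values. Then $C\le(c_*+o(1))\ln n$ as $n\to\infty$, uniformly in $\tilde f$.*

### 2.3.3 Contracting weights in integer arithmetic

The limit disappears when a few neurons differ from the rest (Methods 4.2.4).

**Theorem 3.** *For the halving buffer, with $K_0=T\log_2n$ and $T\to\infty$,*

$$\frac{h(\lfloor tK_0\rfloor)}{\ln n}\to S(t)=(1-t)_+,\qquad\frac C{\ln n}\to1.\tag{8}$$

The two mechanisms differ in when they erase. A clipped track loses nearly all of its old information at a random time, when it reaches a bound. A halving track drops its least significant bit at regular times. Its curve $J$ is then asymptotically rectangular, and (4) wastes nothing.

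### 2.3.4 Span and forgetting time constant

For either buffer, suppose that $n\to\infty$ and that the *load* converges:

$$\frac{K_0\ln D}{N\ln n}\to r\in(0,\infty).\tag{9}$$

For the halving buffer the load is $(\log_2D)/g$, and we assume $r<1$. Let $t_r$ be the unique minimizer of $rt+S(t)$ over $t\ge0$. It solves $-S'(t)=r$ for the clipped buffer and equals $1$ for the halving buffer.

**Corollary 2.** *Assume (9) and $\ln D/\ln N\to\infty$. On an infinite stream, the span is $t_rK_0$, and the backward readout attains it. The ratio of retrieved to stored information tends to $rt_r$. This equals $r$ for the halving buffer, and its maximum over $r$ is $c_*$ for the clipped buffer.*

Frady et al. (2018, equations 50 and 51) assign the time constant $\tau=-1/\ln\lambda$ to a contraction $\lambda$ per step, and $\tau\approx2\kappa^2/3$ to clipping. The halving buffer has $\lambda=2^{-1/T}$, so $\tau=T/\ln2$.

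**Corollary 3.** *Take halving buffers as in Corollary 2, and clipped buffers with the same $N$, $D$ and $\tau$. The former have span $\frac12\tau\ln\tau$. For an absolute constant $A$, no readout of the latter succeeds at lag $A\tau\ln\ln\tau$ with probability bounded away from zero.*

Both corollaries are proved in Methods 4.2.5.

## 2.4 Small alphabets

Theorem 1 needs a large alphabet, whereas many applications use a few dozen symbols. The theory of Frady et al. treats keys at different lags as independent. We make this idealization exact by drawing a fresh codebook at every step, all known to the readout. The alphabet size then no longer matters (Methods 4.3).

**Theorem 4.** *Fix $D\ge2$, use independent keys, and let $N\to\infty$ under (9). On an infinite stream, both buffers have span $t_rK_0$. The best accuracy at lag $\lfloor tK_0\rfloor$ tends to $1$ for $0<t<t_r$ and to $1/D$ for $t>t_r$.*

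For example, take $D=27$. The best clipped buffer returns $29.8\%$ of its bits, which is $(0.149+o(1))\log_2N$ bits per neuron. A ring with five halving neurons returns $(\log_227)/5\approx95\%$ of its bits.

# 3 Discussion

## 3.1 Contributions to vector symbolic architectures

The closest earlier result is the ratio $0.08$ of Frady et al. (2018), obtained for the VSA readout. Their capacities for symbolic buffers are about $0.3$ bits per neuron with that readout and $1$ bit with linear regression. Clarkson et al. (2023) give rigorous dimension bounds for several VSA tasks. For finite sequences, Kleyko et al. (2023) reached $1.26$ to $1.40$ bits per neuron in simulations, using sparse inference and explaining away.

Our results give matching upper and lower bounds over all readouts, and they show that the capacity per neuron is unbounded. The backward readout is a form of explaining away that remains valid with clipping, because it propagates sets of states instead of subtracting code vectors.

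A ratio of $1$ is the ceiling for any finite memory (see Wang et al., 2026, for general recall bounds). Shift registers reach it by avoiding superposition (White et al., 2004). The halving buffer approaches it while adding every symbol into every neuron.

## 3.2 Relation to synaptic memory and information theory

A clipped track is the hard-bound synapse studied by Fusi and Abbott (2007) and Barrett and van Rossum (2008). These analyses test one pattern at a time, and Barrett and van Rossum find that the information per synapse saturates as states are added. We find logarithmic growth when symbols are decoded jointly. Such growth is classical for unbounded sums, as in coin weighing (Erdős and Rényi, 1963).

Several of our tools are standard. Successive decoding of superposed random vectors underlies sparse superposition codes (Joseph and Barron, 2014). Theorem 1 uses a random coding bound in the style of Gallager (1968), together with soft covering (Wyner, 1975; Han and Verdú, 1993). Bandemer et al. (2015) characterize optimal decoding under interference from random codes. The backward intervals are related to the duality of Siegmund (1976), and our coalescence arguments follow Propp and Wilson (1996). Periodic halving is a known way to age counters (Einziger et al., 2017). The contributions here are the threshold for arbitrary neurons with a reused codebook, the constant $c_*$, and the separation of the two forgetting mechanisms.

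## 3.3 Survey of retrieval across buffers

| Buffer and readout | Best ratio of retrieved to stored information |
|---|---|
| Clipped, VSA readout (Frady et al., 2018) | $\approx0.08$ |
| Clipped, optimal readout, $n\to\infty$ | $0.298\ldots$ |
| Any common monotone activation, $n\to\infty$ | $\le0.298\ldots$ |
| Halving, optimal readout, $n\to\infty$ | $\to1$ as $r\to1$ |

Table 1: **Fraction of the state that can be retrieved.**

The limits in Table 1 are approached slowly, since the corrections to $h(k)/\ln n$ decay only logarithmically. For small $n$, equation (5) should be used instead. Two questions remain open. We have not treated a small alphabet with a single reused codebook, where the span would exceed the cycle length of the shift. Also, the readout in Theorem 4 samples from the posterior, and we do not know an efficient substitute.

# 4 Methods

## 4.1 Proof of the retrieval threshold

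### 4.1.1 Monotonicity and moments

Let $J_i(k)=I(x_i;\xi_{i,k}\mid\xi_{i,<k})$, so that $J$ is the average of the $J_i$. Write $x_i=F_i(y,\xi_{i,1})$, where $y$ is the previous state of neuron $i-1$. The sign $\xi_{i,1}$ is independent of $y$ and of the older signs. Data processing gives

$$J_i(k+1)\le I(y;\xi_{i,k+1}\mid\xi_{i,2},\dots,\xi_{i,k})=J_{i-1}(k).$$

Summing over $i$ shows that $J$ is non-increasing.

By Bayes' rule,

$$P(x_i\mid\xi_{i,<k},\,\xi_{i,k}=c)=(1+cu_{i,k})\,P(x_i\mid\xi_{i,<k}).\tag{10}$$

Hence $J_i(k)=E\,\phi(u_{i,k})$, where

$$\phi(u)=\tfrac12\sum_\pm(1\pm u)\ln(1\pm u)=\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}.$$

For $|\rho|<1$, the binomial series gives

$$\tfrac12\sum_\pm(1\pm u)^{1+\rho}=1+\rho(1+\rho)\sum_{j\ge1}\frac{u^{2j}}{2j(2j-1)}\prod_{l=1}^{2j-2}\Big(1-\frac\rho l\Big)\le1+\rho(1+\rho)\phi(u).$$

The inequality holds because the product is at most $1$ for $\rho>0$ and at least $1$ for $\rho<0$. Let $\Lambda_k^*=\prod_i(1+u_{i,k}\xi_{i,k})$ be the score of the true signs. In the ideal process, independence of the tracks yields

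$$E(\Lambda_k^*)^\rho\le\exp\big(\rho(1+\rho)NJ(k)\big).\tag{11}$$

Below we may assume $\delta<1$, so that $nM^2<D^{1/16}$. The $M$ symbols are distinct except with probability $M^2/D$. Given distinct symbols, no codebook entry is used twice, so the network is exactly the ideal process.

### 4.1.2 Retrieval below the threshold

Condition on distinct symbols. Since $K\ln D\le NKJ(K)\le N\ln n$, we have $K<N$. A first error at lag $k\le K$ requires some $d\ne a_k$ with $\Lambda_k(d)\ge\Lambda^*_k$, where the scores use the true newer signs. Applying (11) with $\rho=-\epsilon/4$ gives

$$E\min(1,D/\Lambda_k^*)\le D^{\epsilon/4}E(\Lambda_k^*)^{-\epsilon/4}\le D^{-\epsilon^2/8}.\tag{12}$$

*Symbols absent from the stream.* Their keys are independent of all tracks, so their scores have conditional mean $1$. By Markov's inequality and a union bound, (12) bounds the probability that any of them wins.

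*Symbols $d=a_j$ with $j\ne k$.* Equation (12) also bounds $P(\Lambda_k^*\le D)$, so it suffices to bound $P(\Lambda_k(d)\ge D)$. The key of $d$ has components $\xi_{i+j-k,\,j}$.

Suppose first that $j\not\equiv k\pmod N$. Color the neurons with three colors so that $i$ and $i+j-k$ always differ. Within one color, the key components are independent fair signs, independent of the tracks of that color. The product in (3) over one color therefore has mean $1$. Hölder's inequality gives $E\Lambda_k(d)^{1/3}\le1$, so the probability is at most $D^{-1/3}$.

Suppose now that $j\equiv k\pmod N$. Then $j>N$, and the key has components $\xi_{i,j}$. By Cauchy–Schwarz,

$$E\big[(1+u_{i,k}\xi_{i,j})^{1/2}\mid x_i,\xi_{i,<j}\big]=\tfrac12\sum_\pm(1\pm u_{i,j})(1\pm u_{i,k})^{1/2}\le(1+u_{i,j}^2)^{1/2}\le1+\phi(u_{i,j}).$$

Thus $E\Lambda_k(d)^{1/2}\le e^{NJ(j)}\le n$, and the probability is at most $nD^{-1/2}$.

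The total error probability is at most $M^2/D+K(2D^{-\epsilon^2/8}+MnD^{-1/3})\le\delta$. This proves (a).

### 4.1.3 Failure above the threshold

We replace the old symbols by noise, one at a time. In experiment $\mathcal E_j$, the network starts from a fresh stationary state and receives only $a_j,\dots,a_1$. The true experiment is $\mathcal E_M$. By stationarity, $\mathcal E_{j-1}$ can be obtained from $\mathcal E_j$ by replacing the key at lag $j$ with independent signs.

Let $j\ge K$ and $\theta=D^{1-\epsilon/2}$. Since $NJ(j)\le(1-\epsilon)\ln D$, equation (11) with $\rho=\epsilon/4$ gives

$$P(\Lambda_j^*>\theta)\le D^{-\epsilon^2/16}.\tag{13}$$

Fix distinct symbols $a_{<j}$. By (10), the law of $(\mathbf\Phi,\mathbf x)$ in $\mathcal E_j$ has density $D^{-1}\sum_d\Lambda_j(d)$ relative to its law in $\mathcal E_{j-1}$. The total variation distance between them is therefore

$$E\Big(1-D^{-1}\sum_d\Lambda_j(d)\Big)_+,$$

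with the expectation taken in $\mathcal E_{j-1}$.

This quantity can only increase if we drop the symbols $a_{<j}$ from the sum and set all scores above $\theta$ to zero. Given $\mathbf x$ and the signs at lags below $j$, the remaining terms are independent. Their normalized sum has conditional variance at most $\theta/D$, and its conditional mean is at most $1$. By (10), the expected shortfall of that mean is at most $j/D+P(\Lambda_j^*>\theta)$.

Including the chance of repeated symbols, the two laws of $(\mathbf\Phi,a_{<j},\mathbf x)$ differ by at most

$$2M^2/D+D^{-\epsilon^2/16}+D^{-\epsilon/4}\le4D^{-\epsilon^2/16}.\tag{14}$$

Finally, let $\hat a$ be any guess based on $(\mathbf\Phi,a_{<K},\mathbf x)$. Changing measure from $\mathcal E_K$ to $\mathcal E_{K-1}$ gives

$$P_{\mathcal E_K}\big(\hat a=a_K,\ \Lambda_K(a_K)\le\theta\big)=\frac1D\,E_{\mathcal E_{K-1}}\big[\Lambda_K(\hat a)\mathbf 1_{\{\Lambda_K(\hat a)\le\theta\}}\big]\le\frac\theta D.$$

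Together with (13), this shows that the guess succeeds in $\mathcal E_K$ with probability at most $4D^{-\epsilon^2/16}$. Adding (14) for $j=K+1,\dots,M$ proves (b).

## 4.2 Derivations for integer buffers

### 4.2.1 From the entropy curve to the capacity

Suppose that $K_0\to\infty$ and $h(\lfloor tK_0\rfloor)/\ln n\to S(t)$ for all $t\ge0$, where $S$ is continuous and $S(\infty)=0$. Since $h$ is convex, $J$ lies between its difference quotients. Hence, wherever $S$ is differentiable,

$$K_0J(\lfloor tK_0\rfloor)/\ln n\to|S'(t)|.\tag{15}$$

It follows that $\liminf C/\ln n\ge\sup_tt|S'(t)|$.

For the reverse inequality, take a subsequence along which the maximizing $k$ satisfies $k/K_0\to t\in[0,\infty]$. If $t=0$, then $kJ(k)\le h(0)-h(k)=o(\ln n)$. If $t=\infty$, then $kJ(k)\le2h(\lfloor k/2\rfloor)=o(\ln n)$. Otherwise, use $J(k)\le J(\lfloor t'K_0\rfloor)$ for $t'<t$, apply (15), and let $t'\uparrow t$. Therefore

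$$C/\ln n\to\sup_t\,t|S'(t)|.\tag{16}$$

### 4.2.2 The clipped buffer

Label the states $1,\dots,n$. The transition matrix is doubly stochastic, so the stationary law is uniform. Fix the last $k$ signs, and let $R^\pm$ refer to their partial sums in order of arrival.

If $R^++R^-\le n-2$, the starting states in $[1+R^-,\,n-R^+]$ are never clipped and reach distinct final states. The trajectory from $n-R^+$ touches the upper bound. By monotonicity, the $R^+$ trajectories above it merge with it at that moment. The same holds at the lower end. The final law thus has masses $(R^++1)/n$ and $(R^-+1)/n$ at its endpoints, and mass $1/n$ at each point between them.

If $R^++R^-\ge n-1$, the walk rises or falls by $n-1$ during some stretch. This drives the lowest trajectory to the upper bound, or the highest to the lower bound, so all trajectories merge. This proves (5).

Let $P_k=E\big(1-(R^++R^-)/n\big)_+$ be the probability that a track is not clipped during the last $k$ steps. The two endpoint masses contribute at most $2/e$ to the entropy, and the two endpoints account for at most $2(\ln n)/n$ of $P_k\ln n$. Hence $|h(k)-P_k\ln n|\le1$.

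By Donsker's theorem, $P_{\lfloor tn^2\rfloor}$ tends to the survival probability of Brownian motion started uniformly in $[0,1]$. The sine series for the heat equation on $[0,1]$ gives (6). Then (16), with $v=\pi^2t/2$, gives (7).

For the numerical value, let $G(v)=v\sum_{j=1,3,\dots}e^{-j^2v}$, so that $G(1)>0.3680$. For $v\le0.68$, Poisson summation gives $G\le\sqrt{\pi v}/4<0.366$. Bounding each term separately gives $G<0.368$ on $[0.68,0.9]$ and $G<0.3682$ for $v\ge0.9$. Hence $0.2982<c_*<0.2985$.

By the central limit theorem, each block of $n^2$ steps merges all trajectories with probability at least an absolute constant $p_0>0$. Consequently,

$$h(k)\le(1-p_0)^{\lfloor k/n^2\rfloor}\ln n.\tag{17}$$

### 4.2.3 Other squashing functions

Consider a recurrent class of the chain $y\mapsto\tilde f(y+\xi)$, with extreme states $\alpha<\omega$. For each integer $z$ with $\alpha\le z<\omega$, the chain crosses the cut between $z$ and $z+1$ in both directions. By monotonicity, the upward crossing forces $\tilde f(z+1)\ge z+1$, and the downward crossing forces $\tilde f(z)\le z$. Since the class is closed, we also have $\tilde f(\omega+1)\le\omega$ and $\tilde f(\alpha-1)\ge\alpha$. Thus $\tilde f$ agrees on $[\alpha-1,\omega+1]$ with clipping to $[\alpha,\omega]$.

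The class of a track is determined by its state and is independent of its signs. So $J$ is an average of the curves of clipped buffers with at most $n$ states, where one-state classes contribute zero. Corollary 1 now follows from (7).

### 4.2.4 The halving buffer

Here $\ln n=(\frac12+o(1))\ln T$. Just after a halving, a track has absolute value at most $(\kappa+1)/2$. By Hoeffding's maximal inequality, it reaches $\pm\kappa$ before the next halving with probability at most

$$\beta=2e^{-(\kappa-1)^2/(8T)},$$

whatever its history. This is smaller than any power of $1/T$.

*Lower bound.* A track that has received $\nu$ signs since its last halving takes any given value with probability at most $\nu^{-1/2}+\beta$. Averaging over $\nu=1,\dots,T$ gives $h(0)\ge\frac12\ln T-O(1)$.

By stationarity, $J(1)$ is the average over neurons of $H(y)-H(x_i\mid\xi_{i,1})=H(y\mid x_i,\xi_{i,1})$, where $y$ is the preceding state of the track. This entropy is at most $\ln2$ at a halving neuron. At any other neuron it is at most $\beta\ln2$, because the update is invertible unless $x_i=\pm\kappa$. Therefore

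$$h(k)\ge h(0)-kJ(1)\ge\tfrac12\ln T-O(1)-k(1/T+\beta)\ln2.$$

*Upper bound.* Every update is monotone and never widens the gap between two trajectories. A halving reduces a gap $w$ to at most $\lceil w/2\rceil$. Hence $h(k)\le\ln\big(2+n2^{-\lfloor k/T\rfloor}\big)$.

The two bounds and (16) prove Theorem 3.

### 4.2.5 Infinite streams and the span

We first show that a halving track forgets its initial state. After $\lceil\log_2n\rceil$ halvings, the extreme trajectories differ by at most $1$. They then merge if either of them is clipped.

Suppose neither is clipped, and let $y$ be the lower one just before a halving. They survive this halving only if $y$ is odd. They survive the next only if $(y-1)/2+T$ is also odd. These conditions prescribe $y$ modulo $4$, which has conditional probability at most $\frac12$, because flipping one sign changes $y$ by $2$. So each further stretch of $2T$ steps merges the trajectories with probability at least $\frac12$. For clipped tracks, the corresponding statement precedes (17).

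In Corollaries 2 and 3 we have $n,T\le N$ for large $N$. Take $M=N^3$. With probability tending to $1$, the last $M$ symbols are distinct and merge all trajectories on all tracks. The state then equals the one reached from an independent stationary start. So Theorem 1 applies to the infinite stream, and $\delta\to0$ for each fixed $\epsilon$.

By (9) and (15), $NJ(\lfloor tK_0\rfloor)/\ln D\to|S'(t)|/r$ for $t\ne t_r$. This limit exceeds $1$ for $t<t_r$ and is below $1$ for $t>t_r$, which proves Corollary 2.

In Corollary 3, the halving span is $T\log_2n=\tau\ln n\sim\frac12\tau\ln\tau$. The clipped buffer has $n^2\sim6\tau$, and $N=O(\tau\ln D)$. At $k=\lceil A\tau\ln\ln\tau\rceil$ with $A$ large enough, (17) gives $J(k)\le2h(\lfloor k/2\rfloor)/k=o(1/\tau)$. Hence $NJ(k)=o(\ln D)$, and Theorem 1(b) applies.

## 4.3 Derivations for small alphabets

With independent keys, the tracks are independent ideal processes given any symbol stream $a$. By coalescence, the stream and the keys almost surely determine the state $\mathbf x^a$. All entropies and informations below are conditioned on the keys.

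The best accuracy for $a_k$ and the information $I(a_k;\mathbf x)$ are non-increasing in $k$. Indeed, the state is a function of the previous state and an independent new input, and the process is stationary.

Fix $t\ne t_r$ and write $[k]=\{1,\dots,k\}$. Set

$$B=N\ln n,\qquad L=\lceil(t+t_r+2/r)K_0\rceil,\qquad s=\lceil n^2/\ln^3n\rceil.$$

For both buffers, $K_0\asymp B$, $s\ln L=o(B)$, and $s=n^{2-o(1)}$.

### 4.3.1 Collisions between streams

We first define an event $\Omega$ of probability tending to $1$.

- For the clipped buffer, $\Omega$ requires that, for every $k\le L$, at least $N(S(k/K_0)-o(1))$ tracks of $\mathbf x^a$ are unclipped during the last $k$ steps. This follows from the Dvoretzky–Kiefer–Wolfowitz inequality and the uniform convergence of $P_k$.
- For the halving buffer, $\Omega$ requires that $N(1-o(1))$ tracks are unclipped during the last $L$ steps. This follows from Markov's inequality, since $(L/T+2)\beta\to0$.

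Let $a$ and $b$ be fixed streams that disagree at $s$ lags in $[k]$, where $k\le L$. On track $i$, condition on all keys except the $s$ signs that $a$ receives at these lags. This fixes $x_i^b$. If the track is unclipped during the last $k$ steps, then

$$x_i^a=\Big\lfloor z+\sum_{j=1}^sw_j\xi_j\Big\rfloor,$$

where $z$ is fixed by the conditioning. For the clipped buffer, $w_j=1$. For the halving buffer, $w_j\ge2^{-\lceil k/T\rceil}$, because nested floors combine: $\lfloor\lfloor y\rfloor/2\rfloor+\xi=\lfloor y/2+\xi\rfloor$.

We use the theorem of Erdős (1945). If all $w_j\ge w>0$, the sum $\sum_jw_j\xi_j$ lies in a given half-open interval of length $2w$ with probability at most $2^{-s}\binom s{\lfloor s/2\rfloor}\le s^{-1/2}$.

So the event that track $i$ is unclipped and $x_i^a=x_i^b$ has probability at most $n^{-1+o(1)}$ for the clipped buffer. For the halving buffer it has probability at most $n^{-(1-k/K_0)_++o(1)}$. There are at most $2^N=e^{o(B)}$ choices for the set of unclipped tracks. Hence, for both buffers and uniformly in $k$,

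$$P(\Omega,\ \mathbf x^a=\mathbf x^b\mid a,b)\le e^{-BS(k/K_0)+o(B)}.\tag{18}$$

Now let $b$ be a random stream that equals $a$ on a set $U$ of lags and is independent elsewhere. Let $\ell(a,b)$ be the lag of the $s$-th disagreement, capped at $L$. The event $\ell=k$ allows at most $s$ disagreements in $[k]$, so its probability is at most $(1+LD)^sD^{-|[k]\setminus U|}$. Combining this with (18) gives

$$P(\Omega,\ \mathbf x^a=\mathbf x^b,\ \ell=k)\le\exp\big(-|[k]\setminus U|\ln D-B\,S(k/K_0)\mathbf 1_{\{k<L\}}+o(B)\big).\tag{19}$$

Let $p_U$ be the law of the state given the keys and $a_U$. Summing (19) over $k$ bounds $E[\mathbf 1_\Omega\,p_U(\mathbf x^a)]$. By Markov's inequality, with probability tending to $1$,

$$-\ln p_U(\mathbf x^a)\ge\min_{k\le L}\Big(|[k]\setminus U|\ln D+B\,S(k/K_0)\mathbf 1_{\{k<L\}}\Big)-o(B).\tag{20}$$

Since $-\ln p_U\ge0$, the same lower bound holds for $H(\mathbf x\mid a_U)$. In the other direction, subadditivity over tracks gives

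$$H(\mathbf x\mid a_{[k]})\le Nh(k).\tag{21}$$

### 4.3.2 Lags within the span

Let $t<t'<t_r$, $U=\emptyset$, $Q=rt_r+S(t_r)\le1$, and $Z=-B^{-1}\ln p_\emptyset(\mathbf x^a)$. By (20), $Z\ge Q-o(1)$ with probability tending to $1$. By (21) at $k=\lfloor t_rK_0\rfloor$,

$$EZ\le\big(k\ln D+Nh(k)\big)/B\to Q.$$

Since $Z\ge0$, it follows that $Z\to Q$ in probability.

Let the readout draw a stream $\hat a$ from the posterior. This stream has the law of $b$ conditioned on $\mathbf x^b=\mathbf x^a$. For any $\gamma>0$, therefore,

$$P\big(\ell(a,\hat a)\le t'K_0\big)\le P(\Omega^c)+P(Z>Q+\gamma)+e^{B(Q+\gamma)}P(\Omega,\ \mathbf x^a=\mathbf x^b,\ \ell\le t'K_0).$$

The minimum of $rv+S(v)$ over $0\le v\le t'$ is strictly greater than $Q$. By (19), the right side tends to zero when $\gamma$ is small.

So, with probability tending to $1$, $\hat a$ makes fewer than $s=o(K_0)$ errors up to lag $t'K_0$. The average error over the lags in $(tK_0,t'K_0]$ then vanishes. By monotonicity, the best accuracy at lag $\lfloor tK_0\rfloor$ tends to $1$.

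### 4.3.3 Lags beyond the span

Let $t_r<t'<t$ and $k'=\lfloor t'K_0\rfloor$. Since $|S'(t')|<r$, there is an integer $q$ with $r(1-1/q)\ge|S'(t')|$. Let $V$ be the set of multiples of $q$ in $(k',tK_0]$, and put $U=[k']\cup V$.

Every term in the minimum (20) is at least $B\,S(t')-o(B)$:

- For $k\le k'$, this holds because $S$ is non-increasing.
- For $k'<k<L$, it follows from the convexity of $S$ and from $|[k]\setminus U|\ge(k-k')(1-1/q)-1$.
- For $k=L$, it follows from the choice of $L$.

Together with (21) and the independence of the symbols, this gives

$$\sum_{j\in V}I(a_j;\mathbf x)\le I(a_V;\mathbf x\mid a_{[k']})=H(\mathbf x\mid a_{[k']})-H(\mathbf x\mid a_U)=o(B).$$

Since $|V|\asymp B$, monotonicity gives $I(a_{\lfloor tK_0\rfloor};\mathbf x)\to0$. By Pinsker's inequality, the accuracy of every readout at this lag tends to $1/D$. This proves Theorem 4.
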